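# Contours and Camouflage: The Asymptotic Joint Range of Seats and Symmetry Metrics on a Smooth Political Geography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a political geography and ask which combinations of seats won, Mean-Median Difference (MM) and Partisan Bias (PB) can be obtained with $n$ connected districts of equal population under a compactness rule. We answer this as $n\to\infty$, with exact constants, when population density, turnout and vote share are $C^1$ functions of location. Each of the three quantities is governed by one contour of the vote share function. We assume that these contours are regular and that any two meet in a set of length zero.

The joint range, centered and rescaled, then converges to an ellipsoid if the total (population-weighted) boundary length may exceed its minimum by an amount that is at least of order $\sqrt n$ and is $o(n)$. It converges to a box if each district must have Polsby-Popper or Reock score at least $\gamma_n$, where $\gamma_n\to0$ and $n\gamma_n\to\infty$. Both bodies are aligned with the coordinate axes, and the same results hold for any finite number of elections at once.

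Under the first rule, every seat-maximizing map lies asymptotically at the center of the range of MM and PB. Under the second, asymptotically seat-maximizing maps cover the whole range. We also obtain the size of the optimal gerrymander: a fixed percentage of extra boundary buys an explicit multiple of $n^{3/4}$ seats.

## 1 Introduction

A proposed redistricting map is commonly judged by two kinds of numbers. Compactness scores describe the shapes of its districts, and partisan metrics describe how votes are distributed among them. Two of the best established partisan metrics are the Mean-Median Difference and the Partisan Bias. Both come from the principle of partisan symmetry, and both are often read as evidence of whether a map gives a party an unusual number of seats.

DeFord and Veomett [4] test that reading in two ways. Their theorems give the range of each metric over all election data with a given vote share and seat share. No map appears in those theorems. Their experiments hold the voters of a state in place and vary the map. In the 18 cases they study, extreme metric values do not single out the maps with extreme seat counts.

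The experiments point to a mathematical object: the set of triples (seats, PB, MM) that compact maps can achieve on one fixed geography. Its shape determines what these metrics can reveal about a gerrymander in that state. In this paper we find its limiting shape.

### 1.1 Contributions

We work with $C^1$ geographies satisfying the nondegeneracy condition of Definition 3, and let the number of districts tend to infinity.

Our "contours" results identify the joint range exactly. It is an ellipsoid under a budget on total boundary length (Theorem 1). It is a box under a slowly vanishing floor on each district's compactness (Theorem 2), and the box remains an outer bound for any fixed floor. In suitable units, these bodies depend on the geography only through one contour length for each quantity. To our knowledge, even the formulas for seats alone (Corollary 1) are new.

Our "camouflage" results draw the consequences. Corollary 2 describes the values of MM and PB on extreme maps. Theorem 3 finds, under a vanishing floor, exactly how far from a tie a state must be before PB and seats become completely unrelated. Proposition 1 shows that, with equal turnout, the Efficiency Gap and Declination do follow the seat count.

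Section 2 discusses earlier work and Section 3 gives definitions. The results are in Sections 4 and 5, and their proofs are in Appendix A.

## 2 Motivation and Background

### 2.1 Evidence from Real Maps

As in [3, 4, 11], we take the aim of a partisan gerrymander to be an extreme number of districts won, counted with fixed election data. DeFord et al. [3] characterize the vote vectors that satisfy partisan symmetry. They also exhibit extreme maps with good symmetry scores in three states. Ratliff, Somersille and Veomett [11] find that the Efficiency Gap and Declination behave much like the seat count on ensembles of maps, while MM does not. The experiments of [4] extend this finding to PB.

The authors of [4] also describe court consultants who evaluated PB across 13 elections. We therefore allow several elections throughout.

### 2.2 Theory With and Without Geometry

Optimal gerrymandering is well understood when districts may be arbitrary sets of voters; see Owen and Grofman [10] and Kolotilin and Wolitzky [9]. From that literature we take the idea of pooling voters into districts that are barely won. Our task is to determine how much pooling a compactness rule permits.

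The closest results with geometry are due to Alexeev and Mixon. In [1] they construct geographies on which Polsby-Popper compactness forces a large Efficiency Gap, and ask how this conflict depends on the distribution of voters. In [2] they compute the power of a compact gerrymander with two districts and random voters.

## 3 Definitions and other Established Facts

### 3.1 Geographies and Plans

The state is the interior $\Omega$ of a simple polygon. Its population is a probability measure $d\mu=\rho\,dx$ on $\Omega$. An *election* consists of party $A$'s local vote share $p$ and the local turnout rate $\tau$. The functions $\rho,p,\tau$ are $C^1$ on the plane, and $\rho,\tau>0$ on $\overline\Omega$. They do not depend on $n$.

**Definition 1.** A *district* is a connected open set $D\subseteq\Omega$ with $\mu(D)=1/n$ that is the interior of its closure and is bounded by finitely many $C^1$ arcs. A *plan* consists of $n$ disjoint districts. The vote share of $D$ is
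$$V_D=\int_D p\tau\,d\mu\Big/\int_D\tau\,d\mu .$$

Let $S(v)$ be the proportion of districts with $V_D>v$, and $S^+(v)$ the proportion with $V_D\ge v$. Party $A$'s seat share is $S(\frac12)$, and the other values of $S$ are its seat shares after a uniform swing. With $\overline V$ the mean of the $V_D$, the definitions used in [4] are
$$MM=\operatorname{median}\{V_D\}-\overline V,\qquad PB=\tfrac12\big(S(\overline V)+S^+(\overline V)-1\big).$$

### 3.2 Contours and Baselines

**Definition 2.** The *contour* at level $v$ is $\Gamma_v=\{x\in\overline\Omega:p(x)=v\}$. The level is *regular* if $\Gamma_v$ meets $\Omega$, has finitely many points on $\partial\Omega$, and contains no zero of $\nabla p$. Its *weighted length* is
$$\Lambda_v=\int_{\Gamma_v}\sqrt\rho\;ds .$$

If $p$ is $C^2$, Sard's theorem shows that almost every level between the extreme values of $p$ is regular.

Put $F(v)=\mu\{p>v\}$ and $V=\int p\,d\mu$. When discussing MM, we assume that $F(M)=\frac12$ for a regular level $M$, and we put $f=\int_{\Gamma_M}\rho\,|\nabla p|^{-1}ds$. A *score* is one of the following quantities, computed in some election.

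| Score | Level | Deviation $\Delta$ from the baseline |
|---|---|---|
| $S(v)$, for a fixed $v$ | $v$ | $S(v)-F(v)$ |
| $PB$ | $V$ | $PB-(F(V)-\frac12)$ |
| $MM$ | $M$ | $f\cdot\big(MM-(M-V)\big)$ |

The factor $f$ converts vote share into seat share. The baselines depend only on the geography.

**Definition 3.** A finite list of scores, possibly from different elections, is *separated* if each has a regular level and the contours of any two meet in a set of length zero. We write $v_j,\Gamma_j,\Lambda_j,\Delta_j$ for the data of the $j$th score.

For one election, the list (seat share, PB, MM) is separated exactly when $\frac12$, $V$ and $M$ are distinct regular levels. Contours from different elections may cross.

### 3.3 Compactness Rules

The *cut length* of a plan is
$$\ell=\frac12\sum_D\int_{\partial D}\sqrt\rho\;ds .$$
This is a continuous analogue of the number of cut edges [5], since precincts of equal population have width proportional to $1/\sqrt\rho$. For uniform population it is a multiple of the total perimeter.

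We use Hales's honeycomb theorem [7, Theorem 1-B] in the following form. *If finitely many disjoint bounded plane sets each have area at most $a$ and boundary of finite length, then the union of their boundaries has length at least $12^{1/4}a^{-1/2}$ times their total area.* Our proofs show in passing that the least cut length of a plan is $(12^{1/4}+o(1))\sqrt n$.

**Definition 4.** We consider two rules, each with a scale $t=t_n\to0$. Plans obeying the rule are *admissible*.

* A *budget* requires $\ell\le12^{1/4}\sqrt n+b_n$, where $\liminf b_n/\sqrt n>0$ and $b_n/n\to0$. Its scale is $t=\sqrt{b_n/n}$.
* A *floor* requires every district to have compactness at least $\gamma_n$, where $n\gamma_n\to\infty$. Compactness is either the Polsby-Popper score $4\pi\cdot\text{area}/\text{perimeter}^2$, or the Reock score, which is area divided by the area of the smallest enclosing disc. Its scale is $t=\sqrt{\alpha/(n\gamma_n)}$, with $\alpha=\pi$ for Polsby-Popper and $\alpha=4/\pi$ for Reock.

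## 4 Contours

Fix a separated list of $J$ scores. Its *joint range* is
$$\mathcal R_n=\big\{t^{-1}(\Delta_1,\dots,\Delta_J):\text{admissible plans with } n\text{ districts}\big\}.$$
Convergence of sets is in the Hausdorff distance.

### 4.1 Contours: A Budget on Cut Length

**Theorem 1.** *Under a budget, the joint range of a separated list of scores converges to the ellipsoid*
$$\mathcal E=\Big\{x\in\mathbb R^J:\ \sum_{j=1}^J\frac{2x_j^2}{\Lambda_j}\le1\Big\}.$$

### 4.2 Contours: A Floor on Compactness

**Theorem 2.** *Under a floor, for a separated list of scores, $\mathcal R_n$ lies within distance $o(1)$ of the box*
$$\mathcal B=\Big\{x\in\mathbb R^J:\ |x_j|\le\frac{\Lambda_j}{\sqrt2}\ \text{ for all }j\Big\}.$$
*If moreover $\gamma_n\to0$, then $\mathcal R_n$ converges to $\mathcal B$.*

A diagonal argument gives a version for fixed floors. For each $\varepsilon>0$, each sufficiently small constant $\gamma$, and all large $n$, the Hausdorff distance between $\mathcal R_n$ and $\mathcal B$ is at most $\varepsilon$.

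Applying the theorems to the seat share alone gives the optimal gerrymander.

**Corollary 1.** *Suppose the level $\frac12$ is regular, and let $\Lambda=\Lambda_{1/2}$. The largest number of districts that party $A$ wins in an admissible plan exceeds $nF(\frac12)$ by*
$$(1+o(1))\sqrt{\frac{\Lambda nb_n}{2}}\quad\text{under a budget},\qquad(1+o(1))\,\Lambda\sqrt{\frac{\alpha n}{2\gamma_n}}\quad\text{under a floor with }\gamma_n\to0 .$$
*In particular, if the cut length may be $(1+\eta)12^{1/4}\sqrt n$ for a fixed $\eta>0$, the gain is asymptotic to $(3/4)^{1/8}\sqrt{\eta\Lambda}\;n^{3/4}$.*

### 4.3 Contours: Discussion

Here is the picture behind the constants, for $\rho=1$. A mapmaker gains seats by taking a band of half-width $w$ around the 50% contour and dividing it into districts that are all barely won. The gain in seat share is $\Lambda w$.

Under a budget, it is best to join voters at distance $a$ on one side to voters at distance $a$ on the other. This adds $2n\Lambda w^2$ to the cut length. Under a floor, no district may be longer than $t$. It is then best to join distances $a$ and $a'$ with $a^2+a'^2=w^2$, which permits $w=t/\sqrt2$. The theorems say that no plan does asymptotically better. Neither turnout nor the steepness of $p$ enters these gains.

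PB and MM respond to the same operation performed along other contours. Under a floor the operations do not interfere, and under a budget they interact only by sharing the budget.

For example, take the unit square with $\rho=1$ and $p(x,y)=0.4+0.5x^2$. The contours for seats, MM and PB are the segments $x=1/\sqrt5$, $x=1/2$ and $x=1/\sqrt3$. Each has length 1, so $\mathcal E$ is a ball and $\mathcal B$ is a cube. The baseline value of PB is about $-0.077$. For large $n$, therefore, no admissible plan has $PB=0$.

## 5 Camouflage

### 5.1 Symmetry Metrics on Extreme Maps

The following is read off from the sections of $\mathcal E$ and $\mathcal B$.

**Corollary 2.** *Suppose that the seat shares, PB and MM of finitely many elections form a separated list.*

*(a) Under a budget, consider sequences of admissible plans whose seat gain in the first election is asymptotically a fraction $\theta\in[0,1]$ of the maximum. The possible limits of the other rescaled deviations form exactly $\sqrt{1-\theta^2}$ times their unrestricted limiting range. In particular, every seat-maximizing plan has all its MM and PB values within $o(t)$ of their baselines.*

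*(b) Under a floor with $\gamma_n\to0$, take any sequence of admissible plans. There is another with the same MM and PB in every election, up to $o(t)$, which gives party $A$ a fraction $1-o(1)$ of its maximum gain in every election simultaneously.*

Under a budget, then, the most extreme gerrymanders have the most central symmetry scores. A mapmaker who gives up 1% of the gain can move PB 14% of the way to either end of its range. Part (b) is a counterpart of the observation in [4] that the range of these metrics changes little with the number of districts won. It also shows that consulting more elections does not help, provided their contours are separated.

### 5.2 The Special Case of a Nearly Tied State

Grofman and King [6] propose symmetry only for potentially competitive jurisdictions. When $V=\frac12$, seats and PB share a contour and are not separated. After a uniform swing of $\kappa t$ toward party $A$, its seat share is $S(V-\kappa t)$, while PB is unchanged. The next theorem finds the swing at which the full box appears.

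**Theorem 3.** *Assume a floor with $\gamma_n\to0$, and suppose the level $V$ is regular. Fix $\kappa>0$, and consider the pairs*
$$t^{-1}\big(S(V-\kappa t)-F(V-\kappa t),\ \ PB-F(V)+\tfrac12\big)$$
*given by admissible plans.*

*(a) The set of these pairs converges to the square $[-\Lambda_V/\sqrt2,\ \Lambda_V/\sqrt2]^2$ if and only if*
$$\kappa\ \ge\ \kappa^*:=\sqrt2\,\sup_{\Gamma_V\cap\Omega}\frac{|\nabla p|}{\sqrt\rho}.$$

*(b) For every $\kappa>0$, some sequence of admissible plans has first coordinate tending to the maximum $\Lambda_V/\sqrt2$ and second coordinate at most $o(1)$.*

The critical lean $\kappa^*t$ is about $\sqrt2$ times the largest change in $p$ along a district of the greatest permitted length placed across the contour. It tends to zero as $n$ grows.

### 5.3 Other Metrics

We compare with the Efficiency Gap [12] and the Declination [13], signed so that positive values favor $A$, with ties counted as losses for $A$. We also consider two more symmetry metrics. The Partisan Gini [3] is the area between the seats-votes curve and its reflection through $(\frac12,\frac12)$. The smoothed bias is $\frac1n\sum_DH(V_D-\overline V)-\frac12$, for a fixed Lipschitz distribution function $H$.

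**Proposition 1.** *Suppose that turnout is constant and the level $\frac12$ is regular.*

*(a) Under either rule, the Efficiency Gap and the Declination of admissible plans are fixed, strictly increasing affine functions of the seat share, up to $O(t^2)$.*

*(b) Under a budget, the Partisan Gini and the smoothed bias vary by only $O(t^2)$ over all admissible plans, although the seat share varies by order $t$.*

Part (a) is the well-known identity for the Efficiency Gap together with an asymptotic version for the Declination. It agrees with the experiments of [11].

## 6 Conclusion

On a smooth geography with many districts, the seat count, PB and MM each record what the mapmaker did along one curve. When the curves are separated, the symmetry metrics are measuring a different part of the map from the part where seats are gained.

The results have limits. They are asymptotic and give no numerical prediction for a state with a handful of districts. They do not cover geographies with jumps, and Theorem 2 is sharp only as the floor tends to zero. Our extremal districts have thin necks and are won by small margins. Finally, we describe which values are attainable, and make no claim about how often a sampling algorithm produces them.

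## Appendix A: Proofs

We write $|D|$ for area and $u_-=\max(-u,0)$. Constants $C$ and those in $O(\cdot)$ do not depend on $n$ or on the small parameter $\varepsilon$. Terms $o(\cdot)$ and $O_\varepsilon(\cdot)$ refer to $n\to\infty$ with $\varepsilon$ fixed.

### A.1 Preliminaries

Put $d(D)=\operatorname{diam}(D)\min_{\overline D}\sqrt\rho$. The perimeter of a connected open set is at least twice its diameter. A floor says precisely that the half-perimeter (Polsby-Popper) or the diameter of the smallest enclosing disc (Reock) is at most $t\sqrt{n|D|}$. Admissible plans therefore satisfy
$$\sum_Dd(D)\le\ell\le Cnt^2\quad\text{(budget)},\qquad d(D)\le t\ \text{ for all }D\quad\text{(floor)}.\tag{1}$$

The difference between $V_D$ and the $\mu$-average of $p$ on $D$ is the covariance of $p$ and $\tau$ on $D$, divided by the average of $\tau$. This is $O(\operatorname{diam}(D)^2)$. By (1), under either rule,
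$$\overline V=V+O(t^2).\tag{2}$$

Let $v$ be regular and let $v_n\to v$. On a fixed neighborhood $\mathcal N$ of $\Gamma_v$ in $\overline\Omega$ where $|\nabla p|$ is bounded below, put
$$\phi=\frac{\sqrt\rho}{|\nabla p|},\qquad u=\frac{(p-v_n)\phi}{t}.$$

**Lemma 1.** *If $g$ is continuous, and $h$ is bounded and piecewise continuous with compact support, then*
$$\frac1t\int_{\mathcal N}g\,h(u)\,d\mu\ \longrightarrow\ \int_{\Gamma_v}g\sqrt\rho\,ds\cdot\int_{\mathbb R}h .$$
*Also, $F$ is Lipschitz near $v$, and $F'(v)=-\int_{\Gamma_v}\rho\,|\nabla p|^{-1}ds$.*

*Proof.* By a partition of unity, work in a chart in which $p$ is one coordinate, and substitute $p=v_n+tz$. Then $d\mu=t\rho|\nabla p|^{-1}ds\,dz$, and the integrand vanishes outside a bounded range of $z$. It converges almost everywhere, because $\Gamma_v\cap\partial\Omega$ is finite. By dominated convergence the limit is
$$\int_{\Gamma_v}\int g\,h(z\phi)\,\rho|\nabla p|^{-1}dz\,ds,$$
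which is the stated value. The same charts show that the distribution of $p$ has a density that is bounded near $v$ and continuous at $v$, with the stated value there. ∎

### A.2 The Outer Bounds

Fix a sequence of admissible plans. For $v_n\to v$ as above, put
$$G=\max\{S^+(v_n)-F(v_n),\ F(v_n)-S(v_n)\}\ge0 .$$
For large $n$ the set $\{p=v_n\}$ has measure zero, so exchanging the parties exchanges the two terms. It suffices to bound the first.

Call $D$ *mixed* if $V_D\ge v_n$ and $p<v_n$ somewhere on $D$. Being connected, a mixed district contains a point where $p=v_n$. Such points lie within $o(1)$ of $\Gamma_v$. Clearly
$$S^+(v_n)-F(v_n)\le\sum_{D\text{ mixed}}\mu\big(D\cap\{p<v_n\}\big).\tag{3}$$

**Lemma 2.** *Under a budget, for a separated list and any sequences $v_{j,n}\to v_j$,*
$$\limsup_{n\to\infty}\ \sum_j\frac{2G_j^2}{\Lambda_jt^2}\le1 .$$

*Proof.* Passing to a subsequence and exchanging parties where necessary, assume that each $G_j$ equals its first term. Fix $\varepsilon>0$.

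The points lying on two contours form a compact set of length zero. Choose a continuous $\chi$ with values in $[0,1]$, equal to 1 near that set, with $\int_{\Gamma_j}\chi\sqrt\rho\,ds\le\varepsilon^2$ for every $j$. Also choose finitely many disjoint closed squares $Q\subset\Omega$ that miss the contours and satisfy $\sum_Q\rho_Q|Q|\ge1-\varepsilon$, where $\rho_Q=\min_Q\rho$.

Let $r>0$ be small in terms of these choices. By (1), the districts of diameter greater than $r$ have total population $O(t^2/r)=o(t)$, so we may drop them from (3). For large $n$, the remaining mixed districts for score $j$ lie within $2r$ of $\Gamma_j$, and their closures miss the squares $Q$. Let $\mathcal D_j'$ consist of those contained in $\{\chi=1\}$, and $\mathcal D_j$ of the rest. For small $r$, any point within $2r$ of two contours lies in $\{\chi=1\}$. Hence the families $\mathcal D_j$ are pairwise disjoint.

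*The available length.* Each set $D\cap Q$ has area at most $1/(n\rho_Q)$. By Hales's theorem, the district boundaries inside $Q$ have length at least $12^{1/4}\sqrt{n\rho_Q}\,|Q|$ minus the perimeter of $Q$. Each of their points lies on the boundary of at least two districts. So the squares contribute at least $(1-\varepsilon)12^{1/4}\sqrt n-O_\varepsilon(1)$ to $\ell$. Put
$$\beta_j=\frac1{nt^2}\sum_{D\in\mathcal D_j}d(D).$$
Since $nt^2=b_n\ge\sqrt n/C$, the budget gives $\sum_j\beta_j\le1+C\varepsilon$ for large $n$. Pass to a further subsequence on which each $\beta_j$ converges.

*One district.* Fix $j$ and let $D\in\mathcal D_j\cup\mathcal D_j'$. Suppose $p-v_n$ has infimum $-a$ and supremum $a'$ on $D$. On $[-a,a']$ we have $z_-\le a(a'-z)/(a+a')$. The turnout-weighted average of $p-v_n$ is nonnegative. So the turnout-weighted average of $(p-v_n)_-$ is at most
$$\frac{aa'}{a+a'}\le\frac{a+a'}4\le\frac14\operatorname{diam}(D)\sup_{\operatorname{conv}D}|\nabla p| .$$
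For small $r$, the functions $\rho$, $\tau$ and $|\nabla p|$ are nearly constant on the convex hull of $D$. Therefore
$$\int_Du_-\,d\mu\le(1+\varepsilon)\frac{d(D)}{4nt}.\tag{4}$$

*Summing.* For $\lambda>0$ and $u<0$ we have $1\le\max(1+u/\lambda,0)+u_-/\lambda$. By Lemma 1 and (4), the contribution of $\mathcal D_j$ to (3) is at most
$$t\Big(\frac{\Lambda_j\lambda}2+\frac{(1+\varepsilon)\beta_j}{4\lambda}+o(1)\Big).$$
For $\mathcal D_j'$ we argue in the same way, with $g=\chi$, $\lambda=1/\varepsilon$ and the bound (1). Its contribution is at most $C\varepsilon t$. Optimizing $\lambda$ in the display gives
$$G_j/t\le\sqrt{(1+\varepsilon)\Lambda_j\beta_j/2}+C\varepsilon+o(1).$$
Square, divide by $\Lambda_j/2$, sum over $j$, and let $\varepsilon\to0$. ∎

Define $h_0(u)$ to be $1+\sqrt2u$ on $(-\frac1{\sqrt2},-\frac12)$, to be $1$ on $[-\frac12,0)$, and to be $0$ elsewhere.

**Lemma 3.** *Under a floor, let $W$ be the union of the districts with $V_D\ge v_n$. Then*
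$$S^+(v_n)-F(v_n)\le\frac{\Lambda_vt}{\sqrt2}-\int_{\mathcal N\setminus W}h_0(u)\,d\mu+o(t).$$
*In particular, $G\le\Lambda_vt/\sqrt2+o(t)$.*

*Proof.* Let $W^*$ be the union of the mixed districts. By (1), each has diameter $O(t)$, so $\rho$, $\tau$ and $|\nabla p|$ vary by a factor $1+o(1)$ on its convex hull. Uniformly over mixed districts, it follows that $u$ has oscillation at most $1+o(1)$ and $\mu$-average at least $-o(1)$. Also $|u|\le2$ on $W^*$, so $\mu(W^*)=O(t)$.

Fix $\varepsilon>0$. Let $\psi(u)=u$ if $u<-\frac12$ or $0\le u\le\frac12+\varepsilon$, and let $\psi(u)=0$ otherwise. Consider a mixed district $D$, with $n$ large.

*Case 1: $u<-\frac12$ somewhere on $D$.* Then $u\le\frac12+\varepsilon$ throughout $D$, so $\psi(u)\ge u$ on $D$.

*Case 2: $u\ge-\frac12$ on $D$.* Then $\psi(u)\ge0$ on $D$.

In both cases the average of $\psi(u)$ is at least $-o(1)$. Hence $\int_{W^*}\psi(u)\,d\mu\ge-o(t)$.

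Let $h$ be the positive part of $\mathbf 1_{u<0}+\sqrt2\,\psi(u)$. It equals $h_0$ for $u<0$, equals $\sqrt2u$ on $[0,\frac12+\varepsilon]$, and vanishes beyond. Thus
$$\int h=\Big(\frac1{\sqrt2}-\frac{\sqrt2}8\Big)+\frac{\sqrt2}8+O(\varepsilon)=\frac1{\sqrt2}+O(\varepsilon).$$
The right side of (3) is at most
$$\int_{W^*}h(u)\,d\mu+o(t)\le\int_{\mathcal N}h(u)\,d\mu-\int_{\mathcal N\setminus W}h_0(u)\,d\mu+o(t).$$
Apply Lemma 1 and let $\varepsilon\to0$. ∎

*Proof of the outer bounds in Theorems 1 and 2.* By Lemmas 2 and 3, it suffices to find for each score a sequence $v_n$, tending to its level, with $|\Delta|\le G+o(t)$.

*Case 1: $S(v)$.* Take $v_n=v$.

*Case 2: PB.* Take $v_n=\overline V$. Then $PB+\frac12$ lies between $S(v_n)$ and $S^+(v_n)$, and $F(v_n)=F(V)+O(t^2)$ by (2).

*Case 3: MM.* Let $M_n$ be the median of the $V_D$, so that $S(M_n)\le\frac12\le S^+(M_n)$. For fixed $y$, Lemma 1 gives $F(M\pm yt)=\frac12\mp fyt+o(t)$. The bounds on $\limsup G/t$ at these levels do not depend on $y$. For a large constant $y$ we therefore have $S^+(M+yt)<\frac12<S(M-yt)$ for large $n$. Hence $M_n=M+O(t)$. Taking $v_n=M_n$ and using (2),
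$$G\ge|F(M_n)-\tfrac12|=f|M_n-M|+o(t)=|\Delta|+o(t).\qquad∎$$

### A.3 Three Tools for Drawing Districts

The first tool is Knothe's triangular map [8].

**Lemma 4.** *For small $\varepsilon$, any closed square $R\subset\Omega$ of side $s\le\varepsilon$ has a $C^1$ diffeomorphism $T:R\to R$, with derivative $I+O(\varepsilon)$, that carries $\mu|_R$ to a multiple of area.*

*Proof.* Write $R=[0,s]^2$ and $\bar\rho(x)=\int_0^s\rho(x,y)\,dy$. Take
$$T(x,y)=\Big(\frac{s}{\mu(R)}\int_0^x\bar\rho,\ \ \frac{s}{\bar\rho(x)}\int_0^y\rho(x,\cdot)\Big).$$
Its Jacobian is $\rho s^2/\mu(R)$. The derivative bound holds because $\rho$ is $C^1$ and bounded below. ∎

To *flatten* $R$ is to draw districts of equal area in $T(R)$ and pull them back. This changes lengths and areas by factors $1+O(\varepsilon)$.

The second tool uses the familiar walk around a spanning tree. It applies to any population density bounded above and below.

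**Lemma 5.** *Suppose a region of population $k/n$ is divided into $L\ge2$ convex polygonal cells of diameter at most $\delta$. Suppose that the graph joining cells which share a boundary segment is connected. Then the region can be divided into $k$ districts of total perimeter at most $C(L+k)\delta$.*

*If the cells are triangles of area at least $a/n$ that meet edge to edge, each district can be given perimeter at most $C(1+1/a)\delta$.*

*Proof.* Choose a spanning tree of the graph. For each tree edge, mark a *gate* in the relative interior of the shared segment. Join an interior point of each cell, its *center*, to the gates of that cell. These spokes divide the cells into $2(L-1)$ sectors.

Starting at a spoke, sweep a ray counterclockwise about the center until it reaches the next gate. Pass through the gate, and continue counterclockwise from the spoke on the other side. Since we are walking around a tree, every sector is swept once before we return. Just before and just after a gate, the sweep covers the same side of the gate on the shared segment. So the set swept during any time interval has connected interior.

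The swept population increases continuously. Cut whenever it reaches a multiple of $1/n$. This gives $k$ districts, made of at most $2L+k$ whole or partial sectors, each of perimeter at most $C\delta$.

For triangles, use centroids as centers and edge midpoints as gates. Each sector then has area at least $a/(3n)$. A district consists of at most $C/a$ whole sectors and two partial ones. ∎

The third tool realizes the pairings of Section 4.3 by connected districts, drawn like the layers of a stacked area chart.

**Lemma 6.** *For each $\varepsilon>0$ there are, for some $k$, continuous piecewise linear functions $\xi_1,\dots,\xi_k\ge0$ on $[-1,1]$ with sum 1 and the following properties. Each $\xi_i$ has integral $2/k$, is positive exactly on an interval $I_i$, and satisfies $|\int x\xi_i|\le\varepsilon\int\xi_i$. In addition, we can arrange either one of these:*

*(i) the average length of the $I_i$ is at most $1+\varepsilon$;*

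*(ii) every $I_i$ has length at most $\sqrt2+\varepsilon$.*

*Proof.* Take $K$ large. For (i), let $E_i=\{\frac{i-1}K\le|x|\le\frac iK\}$ for $1\le i\le K$. These sets have equal measure, and their convex hulls have average length $1+1/K$. For (ii), let
$$E_i=\Big[-\sqrt{1-\tfrac{i-1}K},\,-\sqrt{1-\tfrac iK}\Big]\cup\Big[\sqrt{\tfrac{i-1}K},\,\sqrt{\tfrac iK}\Big].$$
By Cauchy-Schwarz, each convex hull has length at most $\sqrt{2(1+1/K)}$. In both cases the $E_i$ partition $[-1,1]$ up to endpoints, and $\int_{E_i}x\,dx=0$.

Take a fine uniform grid on $[-1,1]$. At each node choose rational weights with sum 1, positive for exactly those $i$ for which the node lies in the convex hull of $E_i$. Put nearly all the weight on an index $i$ for which the node lies in $E_i$. Interpolate linearly.

The $i$th function is positive exactly on an interval, which exceeds the hull of $E_i$ by at most two grid steps. It can be made arbitrarily close to $\mathbf 1_{E_i}$ in $L^1$. The integrals are rational, so we may write them as $2k_i/k$ with positive integers $k_i$. Replace the $i$th function by $k_i$ copies, each divided by $k_i$. ∎

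To *weave* a rectangle $[-w,w]\times[0,e]$ is to divide it into the $k$ sets
$$\Big\{(x,y):\ |x|<w,\ \ \sum_{l<i}\xi_l(x/w)<\frac ye<\sum_{l\le i}\xi_l(x/w)\Big\}.$$
These are connected polygons of equal area. The $i$th has mean $x$-coordinate within $\varepsilon w$ of 0. It fits in a rectangle of size $|I_i|w\times e$, and its perimeter is at most $2|I_i|w+O_\varepsilon(e)$.

### A.4 The Construction

**Lemma 7.** *Assume a budget, or a floor with $\gamma_n\to0$. Let $a_j>0$ be such that $(a_j\Lambda_j)_j$ is interior to $\mathcal E$ or $\mathcal B$, respectively. There is a constant $C_0$ with the following property.*

*For every small $\varepsilon>0$, any sequences $c_j=v_j+O(t)$, and all large $n$, there is an admissible plan in which, for each $j$ and in the election of score $j$, both $S(v)$ and $S^+(v)$ equal*
$$F(c_j)+\operatorname{sgn}(c_j-v)\,a_j\Lambda_jt+O(\sqrt\varepsilon\,t)$$
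*whenever $C_0\varepsilon t<|v-c_j|\le3C_0\varepsilon t$.*

*Proof.* Under both hypotheses, $t\sqrt n\to\infty$.

*Step 1: Squares.* By Vitali's covering theorem, we can cover all but length $\varepsilon$ of each $\Gamma_j$ by finitely many closed squares $R\subset\Omega$ as follows. Each square is centered at a point $x_R\in\Gamma_j$, has a side parallel to $\nabla p(x_R)$, and misses all other squares and contours. Its side is at most $\varepsilon$, and $\nabla p$ varies by at most $\varepsilon$ on it.

Call the direction of $\nabla p(x_R)$ horizontal, and put $\rho_R=\rho(x_R)$ and $g_R=|\nabla p(x_R)|$. The contour crosses $R$ from bottom to top, at an angle $O(\varepsilon)$ from the vertical. So these *contour squares* have total area $O(\varepsilon)$, and those on $\Gamma_j$ satisfy
$$\sum_R\operatorname{side}(R)\sqrt{\rho_R}=\Lambda_j+O(\varepsilon).\tag{5}$$

Under a budget, add finitely many closed *honeycomb squares* in $\Omega$, of side at most $\varepsilon$. Choose them disjoint from one another, from the contour squares and from the contours, leaving area at most $\varepsilon$ uncovered.

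For each $n$, shrink every square about its center until its population is $N^2/n$, where $N=\lfloor\sqrt{n\mu(R)}\rfloor$. Its corners move by $o(1)$. The complement $U$ of the squares is a connected polygon with holes, and its population is a multiple of $1/n$.

*Step 2: The complement.* Under a floor, triangulate the complement of the original squares using only its vertices. For large $n$, moving the vertices gives a triangulation of $U$. Divide each triangle into $\lceil\sqrt n\rceil^2$ congruent ones and apply Lemma 5. Every resulting district has perimeter $O_\varepsilon(n^{-1/2})$.

Under a budget, cut $U$ along a square grid of mesh $n^{-1/2}$ and along the lines containing its sides. This gives at most $2\varepsilon n+O_\varepsilon(\sqrt n)$ convex cells. Lemma 5 gives districts of total perimeter at most $C\varepsilon\sqrt n$.

*Step 3: Honeycomb squares.* Flatten such a square $R$, and overlay in general position a tiling by regular hexagons of area $|R|/N^2$. Hexagons inside $R$ become districts. Those meeting $\partial R$ cut out $O(N)$ convex cells, and walking around $\partial R$ shows that their graph is connected. Lemma 5 divides them into districts of total perimeter $O(1)$.

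A regular hexagon of area $a$ has half-perimeter $12^{1/4}\sqrt a$. So $R$ contributes at most $(1+C\varepsilon)12^{1/4}\sqrt n\,\mu(R)+O(1)$ to $\ell$.

*Step 4: Contour squares.* Flatten a square $R$ on $\Gamma_j$. In the flattened picture the vote share is $q=p\circ T^{-1}$, with gradient $(g_R,0)+O(\varepsilon)$. Divide the square into $N\times N$ tiles, of side $\sigma=(1+O(\varepsilon))(n\rho_R)^{-1/2}$. Each tile has population $1/n$. Put
$$w=a_jt/\sqrt{\rho_R},$$
so that $w\to0$ and $w/\sigma\to\infty$.

Take the functions of Lemma 6, using (i) for a budget and (ii) for a floor. The midline of each row of tiles has a point where $q=c_j$. Its horizontal coordinate $x_0$ lies in the middle half of the row. Take a *block* of $km$ consecutive tiles centered within $\sigma$ of $x_0$, where $m=\lfloor2w/(k\sigma)\rfloor$. The block has half-width $(1-o(1))w$. Cut it into $m$ equal horizontal slices and weave each slice. Each tile outside the blocks is a district by itself.

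On a block, $q=c_j+g_R(x-x_0)+O(\varepsilon t)$, and turnout varies by a factor $1+O(\varepsilon)$. So there is a constant $C_0$, independent of $\varepsilon$ and of the $c_j$, such that every woven district satisfies
$$|V_D-c_j|\le C_0\varepsilon t .$$
Let $B_j$ be the union of the blocks on $\Gamma_j$. By (5),
$$\mu(B_j)=(2a_j\Lambda_j+O(\varepsilon))\,t.\tag{6}$$

*Step 5: Admissibility.* Under a floor, the unwoven districts have perimeter $O_\varepsilon(n^{-1/2})$ and area at least $1/(Cn)$. They comply for large $n$, since $\gamma_n\to0$. A woven district has half-perimeter and enclosing diameter at most $(\sqrt2a_j+C\varepsilon)t/\sqrt{\rho_R}$. The permitted value is $t\sqrt{n|D|}\ge(1-C\varepsilon)t/\sqrt{\rho_R}$. Since $\sqrt2a_j<1$, it complies when $\varepsilon$ is small.

Under a budget, the woven districts on $\Gamma_j$ contribute on average at most $(a_j+C\varepsilon)t$ each to $\ell$. The $O(\varepsilon n)$ tiles contribute $O(\varepsilon\sqrt n)$ in all. With (6) and Steps 2 and 3, this gives
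$$\ell\le12^{1/4}\sqrt n+C\varepsilon\sqrt n+\Big(\sum_j2\Lambda_ja_j^2+C\varepsilon\Big)b_n .$$
Since $\sum_j2\Lambda_ja_j^2<1$ and $\sqrt n\le Cb_n$, the plan is admissible when $\varepsilon$ is small.

*Step 6: Counting seats.* Fix $j$ and let $v=v_j+O(t)$. We claim that the districts outside $B_j$ which meet $\{p=v\}$ have total population $O(\sqrt\varepsilon\,t)$. For large $n$, this level set misses the honeycomb squares and the squares of the other contours. So these districts are tiles or lie in $U$.

Those of diameter at most $\sqrt\varepsilon\,t$ lie where $|p-v|\le C\sqrt\varepsilon\,t$, and Lemma 1 bounds their population as claimed. Under a floor there are no others. Under a budget, the diameters of the tiles and of the districts in $U$ sum to at most $C\varepsilon\sqrt n$. The longer ones therefore have population at most
$$\frac{C\varepsilon\sqrt n}{n\sqrt\varepsilon\,t}=C\sqrt\varepsilon\,t\cdot\frac{\sqrt n}{b_n}=O(\sqrt\varepsilon\,t).$$
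This proves the claim.

On every other district outside $B_j$, the function $p-v$ has constant sign. Hence, if $|v-c_j|>C_0\varepsilon t$, both $S(v)$ and $S^+(v)$ equal
$$F(v)-\mu(B_j\cap\{p>v\})+\mu(B_j)\mathbf 1_{v<c_j}+O(\sqrt\varepsilon\,t).\tag{7}$$
If also $|v-c_j|\le3C_0\varepsilon t$, then $\{p>v\}$ occupies a fraction $\frac12+O(\varepsilon)$ of each block, and $F(v)=F(c_j)+O(\varepsilon t)$. Now (6) finishes the proof. ∎

### A.5 Completing the Proofs

*Proof of Theorems 1 and 2.* The outer bounds were proved in A.2. It remains to approximate each interior point $x$ of the body whose coordinates are all nonzero, since such points are dense. We apply Lemma 7 with the following choices.

*Case 1: score $j$ is $S(v)$ or PB.* Take $a_j=|x_j|/\Lambda_j$ and $c_j=v_j+2C_0\varepsilon t\operatorname{sgn}x_j$. The score is read at the level $v_j$, or at $\overline V=v_j+O(t^2)$. Lemma 7 gives $\Delta_j=x_jt+O(\sqrt\varepsilon\,t)$.

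*Case 2: score $j$ is MM.* Take $a_j\Lambda_j$ slightly larger than $|x_j|$, keeping $(a_j\Lambda_j)_j$ in the interior of the body. Take $c_j=M+x_jt/f$, so that $F(c_j)=\frac12-x_jt+o(t)$. For small $\varepsilon$, Lemma 7 gives
$$S^+(c_j+2C_0\varepsilon t)<\tfrac12<S(c_j-2C_0\varepsilon t).$$
So the median lies within $2C_0\varepsilon t$ of $c_j$. By (2), $\Delta_j=x_jt+O(\varepsilon t)$.

Thus $x$ is within $O(\sqrt\varepsilon)$ of $\mathcal R_n$ for all large $n$, and $\varepsilon$ is arbitrary. ∎

*Proof of Theorem 3.* Lemma 3 shows that the pairs lie within $o(1)$ of the square.

*Case 1: $\kappa\ge\kappa^*$.* Let $(x_1,x_2)$ be an interior point with nonzero coordinates, and put $a_i=|x_i|/\Lambda_V<1/\sqrt2$. Run the construction of Lemma 7 on the single contour $\Gamma_V$, with two blocks in each row, at the levels
$$c_1=V-\kappa t+2C_0\varepsilon t\operatorname{sgn}x_1,\qquad c_2=V+2C_0\varepsilon t\operatorname{sgn}x_2 .$$
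Their centers are at distance at least $(\kappa-C\varepsilon)t/g_R$, and $\kappa/g_R\ge\sqrt2/\sqrt{\rho_R}$. Their half-widths sum to at most $(a_1+a_2)t/\sqrt{\rho_R}$. So the blocks are disjoint for small $\varepsilon$, and Step 5 is unchanged.

If $|v-c_i|\le3C_0\varepsilon t$, then in each row the set $\{q=v\}$ lies inside block $i$, because $q$ increases along the row. It therefore misses the other block, and Step 6 applies to each $i$. The resulting pair is $(x_1,x_2)+O(\sqrt\varepsilon)$.

*Case 2: $\kappa<\kappa^*$.* Suppose that some sequence of plans gives pairs tending to the corner $(-\Lambda_V/\sqrt2,\ \Lambda_V/\sqrt2)$. Let $W$ be the union of the districts with $V_D\ge\overline V$, and $W'$ the union of those with $V_D\le V-\kappa t$. By (2), these are disjoint for large $n$.

Define $u$ using the level $\overline V$, and $u'$ using the level $V-\kappa t$. Then $u'=u+\kappa\phi+o(1)$. Lemma 3, applied once to each party, gives
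$$\int_{\mathcal N\setminus W}h_0(u)\,d\mu=o(t),\qquad\int_{\mathcal N\setminus W'}h_0(-u')\,d\mu=o(t).$$
Every point lies outside $W$ or outside $W'$. Hence
$$\int_{\mathcal N}\min\{h_0(u),h_0(-u')\}\,d\mu=o(t).$$

Since $\kappa<\kappa^*$, some $z\in\Gamma_V\cap\Omega$ has $\kappa\phi(z)<\sqrt2$. Consider the points near $z$ at which $u$ is close to $-\kappa\phi(z)/2$. There both $u$ and $-u'$ lie in a fixed compact subset of $(-1/\sqrt2,0)$, so the minimum is bounded below by a positive constant. By Lemma 1, these points have population at least a positive multiple of $t$. This contradiction proves (a).

For (b), fix $a<1/\sqrt2$ and use one block per row, at $c=V-\kappa t+2C_0\varepsilon t$. The first coordinate is $a\Lambda_V+O(\sqrt\varepsilon)$. For small $\varepsilon$ we have $\overline V>c+C_0\varepsilon t$, so (7) gives $S^+(\overline V)\le F(V)+O(\sqrt\varepsilon\,t)$. The second coordinate is thus at most $O(\sqrt\varepsilon)$. Let $a\to1/\sqrt2$ and $\varepsilon\to0$ sufficiently slowly with $n$. ∎

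*Proof of Proposition 1.* Write $S=S(\frac12)$. With constant turnout the Efficiency Gap is exactly $S-2V+\frac12$.

Let $A_+$ and $A_-$ be the averages, over all districts, of the positive and negative parts of $V_D-\frac12$. The Declination is
$$\frac2\pi\Big(\arctan\frac{2A_-}{(1-S)^2}-\arctan\frac{2A_+}{S^2}\Big).$$
We claim that $A_\pm=\int(p-\frac12)_\pm\,d\mu+O(t^2)$. Only districts meeting $\Gamma_{1/2}$ contribute to the difference, and each contributes $O(\operatorname{diam}(D)/n)$. Under a budget, (1) proves the claim. Under a floor, these districts have diameter $O(t)$, and there are $O(nt)$ of them by Lemma 1.

Both integrals are positive, and $S=F(\frac12)+O(t)$ with $0<F(\frac12)<1$. The displayed expression is smooth there and has positive derivative in $S$. Taylor's theorem proves (a).

Under a budget, (1) gives
$$\int_{\mathbb R}|S(v)-F(v)|\,dv\le\sum_D\int_D|V_D-p|\,d\mu=O(t^2).$$
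The seats-votes curve is $y\mapsto S(\overline V+\frac12-y)$, and here $\overline V=V$. So the curve is within $O(t^2)$ in $L^1$ of one that does not depend on the plan. The Partisan Gini is 2-Lipschitz for this distance. The same estimate shows that the smoothed bias is $\int H(p-V)\,d\mu-\frac12+O(t^2)$. The seat share varies by order $t$ by Theorem 1, which proves (b). ∎
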